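# On the limits of one-bit estimation of correlation in a binary sequence model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hidden sequence with common correlation $a^*$ is observed through one bit per coordinate, all bits being produced by the same rule. Weng and Feng proved that $a^*$ has no consistent estimate when the rule is a fixed threshold and the random effect satisfies a tail condition. We remove that condition and treat arbitrary measurable, possibly randomized, rules. For noise with finite Fisher information, nonestimability extends to every fixed rule if and only if the characteristic function of the noise has no real zero. Our main result concerns rules that may depend on the sample size $n$. Under Gaussian noise, the minimax rate over all rules and all estimators is exactly $1/\log n$. A periodic rule attains it, whereas the best threshold attains only $1/\sqrt{\log n}$. For any noise satisfying the two conditions above, no sequence of rules allows $\sqrt n$-consistency, and the exponent $1/2$ in this statement cannot be lowered.

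**Key Words:** binary data; heat equation; minimax rate; nonestimability; one-bit quantization; phase transition

## 1 Introduction

Dependent binary outcomes, such as the daily directions of related stocks or the links of a network, are often modeled as coarse records of correlated continuous variables. How much of the dependence survives the coarsening is then a basic concern. Weng and Feng (2017) examined it for a latent vector $(X_1,\ldots,X_n)$ with unit variances and common correlation $a^*\in(0,1)$, observed through $A_i=\mathbf 1\{X_i>\tau\}$ for a fixed $\tau$. Their main theorem shows, under a regularity condition, that the minimax risk does not vanish even if $a^*$ is known to take one of two values. They also showed that three quantization levels give a $\sqrt n$-consistent estimate.

A fixed threshold is only one way to spend a bit. One could record whether $X_i$ belongs to an arbitrary Borel set, randomize the record, or adapt the rule to $n$. The theorem of Weng and Feng covers none of these. This leads to the question of the present paper:

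> *If every $X_i$ is reduced to one bit by a common rule of our choice, how accurately can $a^*$ be estimated?*

For Gaussian noise the answer is $1/\log n$. Thus one bit does allow consistency, but accuracy $\epsilon$ requires $\exp(\Theta(1/\epsilon))$ observations under the best possible rule.

Most work on one-bit estimation lets the rule differ between coordinates. Kipnis and Duchi (2022) study a location parameter in that setting. Kumar and Vatedka (2025) estimate location and scale at the parametric rate by giving different thresholds to two groups of observations. With a common rule the data reduce to a single count, which must by itself separate the scale of the noise from the random effect.

Our upper bound combines two known ideas. One is periodic quantization (Boufounos, 2012). The other is to read a Gaussian variance from the characteristic function at a frequency of order $\sqrt{\log n}$ (Matias, 2002; Butucea and Matias, 2005; Jin and Cai, 2007). The logarithmic lower bounds in that deconvolution literature come from an unknown density. Here there is only one unknown number, and the difficulty is to control all rules simultaneously. To our knowledge, no bound of this kind was available for the present model.

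Section 2 states the results and Section 3 discusses what remains open. The proofs are in Section 4, with auxiliary lemmas in the appendix.

## 2 Estimation of the correlation from one bit

### 2.1 Model formulation

Following Weng and Feng, let
$$X_i=\sqrt{1-a^*}\,Y_i+\sqrt{a^*}\,Y,\qquad i=1,\ldots,n.$$
The noise variables $Y_i$ are i.i.d. with density $p$ and distribution function $G$. The random effect $Y$ is independent of them and has density $\gamma$. Both densities are known and have mean zero and variance one. Both are supported on $\mathbb R$, by which we mean positive almost everywhere.

A *rule* is a Borel function $q:\mathbb R\to[0,1]$. Given the latent variables, we observe independent bits
$$A_i\sim\mathrm{Bernoulli}(q(X_i)),\qquad i=1,\ldots,n. \tag{1}$$
The threshold model is the case $q=\mathbf 1_{(\tau,\infty)}$. We write $P_a$ for the law of the data when $a^*=a$, suppressing $n$ and $q$, and put $\bar A=n^{-1}\sum_iA_i$. An estimator $T$ is any function of the bits and may depend on $q$. Throughout, $I$ denotes a compact subinterval of $(0,1)$ of length $|I|>0$.

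We write $q_n\rightharpoonup q$ if $\int q_nf\to\int qf$ for all $f\in L^1(\mathbb R)$. A sequence of rules is *nondegenerate* if no subsequence converges in this sense to a constant. Any bounded sequence of thresholds is an example.

Weng and Feng's lower bound assumes their Condition C: $\gamma$ is continuous, and $\limsup_{|z|\to\infty}\gamma(b_1z+c_1)/\gamma(b_2z+c_2)<\infty$ for all $b_1>b_2>0$ and $c_1,c_2\in\mathbb R$. None of our lower bounds requires any regularity of $\gamma$. Some use the following conditions on the noise.

**(D)** $p$ is locally absolutely continuous and $\int(1+z^2)\,p'(z)^2/p(z)\,dz<\infty$.

**(E)** The characteristic function $\chi(\omega)=Ee^{i\omega Y_1}$ has no real zero.

The normal, logistic, Laplace and scaled $t$ densities satisfy both. An equal mixture of two normals with the same variance and different means satisfies D but not E.

### 2.2 Nonestimability under a fixed rule

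Fix $0<a_1<a_2<1$ and a strictly increasing $R:[0,\infty)\to[0,\infty)$ with $R(0)=0$. Define
$$\mathcal R_n(q)=\inf_T\max_{a\in\{a_1,a_2\}}E_aR(|T-a|).$$

**Theorem 1.** *Under model (1), the following hold for all such $a_1,a_2,R$.*

*(i) If $q$ is a step function with finitely many steps, then $\inf_n\mathcal R_n(q)>0$.*

*(ii) Under Conditions D and E, $\liminf_n\mathcal R_n(q)>0$ for every rule $q$. Moreover, $\liminf_n\mathcal R_n(q_n)>0$ for every nondegenerate sequence $(q_n)$.*

*(iii) If Condition E fails, there is a rule $q$ with $\mathcal R_n(q)\to0$.*

Section 4.1 contains the proof.

**Remark 1.** Part (i) with a single step gives Theorem 1 of Weng and Feng without Condition C. Parts (ii) and (iii) show that, under D, Condition E is necessary and sufficient for their conclusion to hold for all fixed rules.

### 2.3 The optimal rate under Gaussian noise

Theorem 1 leaves one opening: rules that become asymptotically constant in the weak sense, for instance by oscillating faster as $n$ grows. Consider
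$$q_n^\circ(x)=\mathbf 1\big\{\sin(x\sqrt{\log n})>0\big\},\qquad \hat a_n=\max\Big\{0,\ \frac{\log[n(2\bar A-1)^2]}{\log n}\Big\}, \tag{2}$$
with $\log0=-\infty$. Our main theorem shows that this pair is consistent and that no other pair has a better rate.

**Theorem 2.** *Let $p$ be the standard normal density and let $\gamma$ be arbitrary.*

*(i) For every $I$ and $\epsilon>0$ there is $c>0$ such that*
$$\limsup_{n\to\infty}\ \sup_{q,\,T}\ \frac1{|I|}\int_IP_a\Big(|T-a|\le\frac c{\log n}\Big)\,da\le\epsilon. \tag{3}$$

*(ii) Let $\kappa(\delta)=\sup_{\lambda\ge1}P(|\sin\lambda Y|\le\delta)$. Under the rule $q_n^\circ$, for all $n\ge2$ and $z\ge1$,*
$$\sup_{0<a<1}P_a\Big(|\hat a_n-a|>\frac z{\log n}\Big)\le6e^{-z/3}+\kappa(2e^{-z/3}). \tag{4}$$
*Here $\kappa(\delta)\to0$ as $\delta\to0$. If $\gamma$ has finite total variation $V$, then $\kappa(\delta)\le(1+\pi V)\delta$.*

*In particular, if $\gamma$ has bounded variation, then for every $k>0$,*
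$$\inf_q\inf_T\sup_{0<a<1}E_a|T-a|^k\asymp(\log n)^{-k},$$
*and the same holds with the supremum restricted to any $I$.*

The proof occupies Section 4.2.

**Remark 2.** In the form used by Weng and Feng, (3) gives
$$\liminf_n\inf_{q,T}\sup_{a\in I}E_aR\big(|T-a|\log n\big)>0$$
for every $R$ as above. The statement (3) says more, since it shows failure at most parameter values with probability close to one. Being an average over $a$, it also applies when $q$ is drawn at random, independently of the latent variables, and revealed to the statistician.

A threshold tending to infinity also escapes Theorem 1, but it is not optimal.

**Proposition 1.** *Let $p$ be standard normal and fix $I$. If $q$ is restricted to thresholds $\mathbf 1_{(\tau,\infty)}$, $\tau\in\mathbb R$, then (3) holds with $c/\sqrt{\log n}$ in place of $c/\log n$. Conversely, there are thresholds $\tau_n$ and estimators $T_n$ with $T_n-a^*=O_p(1/\sqrt{\log n})$ uniformly over $a^*\in I$.*

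This is proved in Section 4.3.

**Remark 3.** For Gaussian noise, the transition from binary to trinary data therefore has the following finer form.

| Common rule | Rate for $a^*$ | Source |
|---|---|---|
| any fixed one-bit rule | no consistency | Theorem 1 |
| best threshold for each $n$ | $(\log n)^{-1/2}$ | Proposition 1 |
| best one-bit rule for each $n$ | $(\log n)^{-1}$ | Theorem 2 |
| three fixed intervals | $n^{-1/2}$ | Weng and Feng, Theorem 2 |

### 2.4 From Gaussian to general noise

The size of the gap between two and three symbols depends on the noise, but under D and E there is always a gap.

**Theorem 3.** *(i) Assume Conditions D and E. For any rules $q_n$, any estimators $T_n$ and any $I$, there is $a^*\in I$ at which $\sqrt n(T_n-a^*)$ is not $O_p(1)$.*

*(ii) Let $p$ be the scaled $t$ density with $\nu>2$ degrees of freedom. For every $\epsilon>0$ there are $q_n$ and $T_n$ such that $T_n-a^*=O_p(n^{-1/2+\epsilon})$ for all $a^*\in(0,1)$.*

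The proof is in Section 4.4. By (ii), the factor $\sqrt n$ in (i) cannot be replaced by a smaller power of $n$.

## 3 Discussion

Under D and E, the advantage of three symbols over two persists for every common way of forming the bit. Outright nonestimability holds for fixed and nondegenerate rules. In the Gaussian model, the best use of the remaining freedom gives a logarithmic rate.

Some questions remain. We have not identified the constant in Theorem 2, or the optimal rates for logistic and Laplace noise. Our sharp lower bound uses the heat equation and does not transfer to those cases. It would also be interesting to know how many break points a rule needs in order to pass from the rate of Proposition 1 to that of Theorem 2.

## 4 Technical details

Put $\sigma_a=\sqrt{1-a}$, $L=\log n$ and
$$u(a,x)=E\,q(x+\sigma_aY_1).$$
Given $Y$, the bits are i.i.d. Bernoulli with success probability $U_a=u(a,\sqrt aY)$. We write $\mathrm{TV}$ for the total variation distance between two laws, or between the laws of two random variables. We use two facts repeatedly: a Markov kernel cannot increase $\mathrm{TV}$, and translations and dilations act continuously on $L^1(\mathbb R)$.

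### 4.1 Proof of Theorem 1

For every $T$ we have $R(|T-a_1|)+R(|T-a_2|)\ge R((a_2-a_1)/2)$. Integrating against $\min(P_{a_1},P_{a_2})$ and using $\mathrm{TV}(P_{a_1},P_{a_2})\le\mathrm{TV}(U_{a_1},U_{a_2})$ gives
$$\mathcal R_n(q)\ge\tfrac12R\Big(\frac{a_2-a_1}2\Big)\big[1-\mathrm{TV}(U_{a_1},U_{a_2})\big]. \tag{5}$$
If $q$ is a.e. constant, the bracket equals one, so we set this case aside. Write $u_j=u(a_j,\cdot)$ and $\sigma_j=\sigma_{a_j}$.

**Claim.** *If $u_1,u_2$ are locally absolutely continuous and nonconstant, then the measures*
$$\mu_j(B)=P\big(u_j(\sqrt{a_j}Y)\in B,\ u_j'(\sqrt{a_j}Y)\ne0\big),\qquad j=1,2,$$
*are not mutually singular.*

To see this, note that
$$Eu_1(\sigma_2Y_2)=Eq(\sigma_1Y_1+\sigma_2Y_2)=Eu_2(\sigma_1Y_1).$$
Since $u_j$ is continuous and nonconstant and $p>0$ a.e., this common value lies strictly between $\inf u_j$ and $\sup u_j$. Hence the two ranges share an open interval $J$.

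Suppose that $B\subset J$ is Borel and $\mu_j(B)=0$. As $\gamma>0$ a.e., we have $u_j'=0$ a.e. on $u_j^{-1}(B)$. Absolute continuity then gives $|B|\le\int_{u_j^{-1}(B)}|u_j'|=0$. Thus Lebesgue measure on $J$ is absolutely continuous with respect to both $\mu_1$ and $\mu_2$, which proves the claim.

*Part (i).* Write $q=d_0+\sum_{l=1}^md_l\mathbf 1_{(\tau_l,\infty)}$ a.e., with $m\ge1$, distinct $\tau_l$ and $d_1,\ldots,d_m\ne0$. Then
$$u_j(x)=d_0+\sum_ld_l\big[1-G((\tau_l-x)/\sigma_j)\big]$$
is absolutely continuous, and
$$\int e^{i\omega x}u_j'(x)\,dx=\chi(-\sigma_j\omega)\sum_ld_le^{i\omega\tau_l}.$$
The first factor is nonzero near the origin and the second has isolated zeros, so $u_j$ is nonconstant. The law of $U_{a_j}$ is at least $\mu_j$ as a measure. The claim therefore gives $\mathrm{TV}(U_{a_1},U_{a_2})<1$, and (5) applies.

*Part (ii).* A fixed nonconstant rule is a nondegenerate sequence, so it suffices to prove the second assertion. Suppose $\mathcal R_n(q_n)\to0$ along a subsequence. By weak-$*$ compactness we may assume $q_n\rightharpoonup q$ along it, where $q$ is a rule that is not a.e. constant.

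Wiener's theorem states that the translates of an integrable function whose Fourier transform has no zero span a dense subspace of $L^1$ (Rudin, 1991, Chapter 9). Under E, a constant $u_j$ would therefore force $q$ to be a.e. constant. So $u_1$ and $u_2$ are nonconstant.

By D and Cauchy–Schwarz, $p'\in L^1$. The functions $u_{n,j}$ built from $q_n$ are thus $C^1$, with
$$u_{n,j}'(x)=-\sigma_j^{-2}\int q_n(z)\,p'\big((z-x)/\sigma_j\big)\,dz,$$
and likewise for $u_j$. The sequences $u_{n,j}$ and $u_{n,j}'$ are equicontinuous and converge pointwise to $u_j$ and $u_j'$. Hence they converge locally uniformly.

Apply Lemma 2 to the law of $\sqrt{a_j}Y$ restricted to $\{u_j'\ne0\}$. Its image under $u_{n,j}$ converges to $\mu_j$ in total variation. Consequently the bracket in (5), computed for $q_n$, has lower limit at least the mass of $\min(\mu_1,\mu_2)$. This mass is positive by the claim, a contradiction.

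*Part (iii).* The zero set of $\chi$ is closed, symmetric and omits $0$, so there is a smallest positive zero $\omega_0$. Let $\omega=\omega_0/\sigma_1$ and $q(x)=(1+\cos\omega x)/2$. Then
$$2u_j(x)-1=\mathrm{Re}\,[e^{i\omega x}\chi(\sigma_j\omega)].$$
Since $\sigma_2<\sigma_1$, almost surely $U_{a_1}=1/2$ and $U_{a_2}\ne1/2$. Report $a_2$ if $|\bar A-1/2|>n^{-1/4}$ and $a_1$ otherwise. Both error probabilities tend to zero. ∎

### 4.2 Proof of Theorem 2

*Part (i).* The plan is to show that, near most points $(a,x)$ and on the scales $1/L$ in $a$ and $1/\sqrt L$ in $x$, the function $u$ behaves in one of two ways. Either it varies too little for $n$ bits to notice, or after normalization it belongs to a compact family that depends on neither $q$ nor $n$. In both cases a small change of $a$ is masked by the random effect.

Let $I=[a_1,a_2]$, $\rho=(1-a_2)/4$ and $n\ge3$. No constant below depends on $q$ or $n$.

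**Step 1: most points are good.** For Gaussian noise,
$$u(a,x)=\int q(z)\,\frac{\exp\{-(z-x)^2/(2(1-a))\}}{\sqrt{2\pi(1-a)}}\,dz.$$
This function is holomorphic on $\{\mathrm{Re}\,a<1\}\times\mathbb C$, is real at real points, and satisfies
$$\partial_au=-\tfrac12\partial_x^2u.$$
For real $x$ and complex $|a|\le a_2+3\rho$, the derivatives $\partial_xu$ and $\partial_x^2u$ are bounded by the $L^1$ norms of the corresponding derivatives of the kernel. They are therefore bounded by some $M=M(I)$.

Let $\Pi$ be the law of $(a,\sqrt aY)$ when $a$ is uniform on $I$ and independent of $Y$. It is absolutely continuous on $I\times\mathbb R$. Choose $H$ with $\Pi(|x|>H)\le\epsilon$. Then choose $\eta\in(0,1)$ such that every set of area at most $4H\eta$ has $\Pi$-measure at most $\epsilon$.

Take $c_0=c_0(I,M,\eta)$ from Lemma 3 and put $r=\sqrt{c_0/L}\le1$. Call $(a,x)\in I\times\mathbb R$ *good* if
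$$\max_{s\in\mathbb C,\ |s|\le r^2}|\partial_x^ju(a+s,x)|\le2|\partial_x^ju(a,x)|+3n^{-2},\qquad j=1,2. \tag{6}$$
The good set is closed. For each $x$, Lemma 3 shows that (6) fails on a set of $a$ of measure at most $2\eta$. By Fubini's theorem and the choice of $H$ and $\eta$,
$$\Pi(\text{not good})\le2\epsilon. \tag{7}$$

**Step 2: rescaling at a good point.** At a good point $(a,x)$ define
$$\Lambda=r|\partial_xu(a,x)|+r^2|\partial_x^2u(a,x)|+n^{-2},\qquad v(s,y)=\frac{u(a+r^2s,\,x+ry)-u(a,x)}\Lambda.$$
Then $\partial_sv=-\frac12\partial_y^2v$. By (6), both $|\partial_yv(s,0)|$ and $|\partial_y^2v(s,0)|$ are at most $3$ for complex $|s|\le1$. Since $v(0,0)=0$, the equation also gives $|v(s,0)|\le3/2$ there.

The equation converts derivatives in $y$ into derivatives in $s$. For $|s|\le1/2$, $j\in\{0,1\}$ and $k\ge0$, Cauchy's estimate yields
$$|\partial_y^{2k+j}v(s,0)|=2^k|\partial_s^k\partial_y^jv(s,0)|\le3\cdot4^kk!.$$
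Summing the Taylor series in $y$ and using $(k!)^2\le(2k)!$, we obtain
$$|v(s,y)|\le3(1+|y|)e^{4|y|^2},\qquad|s|<\tfrac12,\ y\in\mathbb C. \tag{8}$$
Also, by the definition of $\Lambda$,
$$|\partial_yv(0,0)|+|\partial_y^2v(0,0)|=1-n^{-2}/\Lambda. \tag{9}$$

**Step 3: compactness.** Let $\mathcal V$ be the family of holomorphic functions on $\{|s|<1/2\}\times\mathbb C$ that are real at real points, obey (8), and make the left side of (9) at least $1/2$. By Montel's theorem, $\mathcal V$ is compact under locally uniform convergence. Let $W$ be uniform on $[-1,1]$ and independent of $Y$. For $0<\delta<1/2$ put
$$\psi(\delta)=\sup_{v\in\mathcal V}\ \sup_{s\in[-\delta,\delta]}\mathrm{TV}\big(v(s,W),v(0,W)\big).$$

We claim that $\psi(\delta)\to0$ as $\delta\to0$. Otherwise there are $v_k\to v$ in $\mathcal V$ and real $s_k\to0$ for which the distance stays bounded away from zero. Both $v_k(s_k,\cdot)$ and $v_k(0,\cdot)$ converge to $v(0,\cdot)$ locally in $C^1$. The limit is a nonconstant entire function, so it has finitely many critical points in $[-1,1]$. By Lemma 2, both $v_k(s_k,W)$ and $v_k(0,W)$ converge in total variation to $v(0,W)$, a contradiction.

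Fix $\delta$ with $\psi(\delta)\le\epsilon$.

**Step 4: local comparison.** Let $Q_{b,x}$ be the law of $n$ bits that, given $W$, are i.i.d. Bernoulli with parameter $u(b,x+rW)$. If $(a,x)$ is good and $|b-a|\le\delta r^2$, then
$$\mathrm{TV}(Q_{a,x},Q_{b,x})\le\epsilon+24e^4/n. \tag{10}$$
Indeed, write $b=a+r^2s$ and distinguish two cases.

If $\Lambda\ge2n^{-2}$, then $v\in\mathcal V$ by (8) and (9). The two success probabilities are the images of $v(0,W)$ and $v(s,W)$ under the same affine map, so the distance is at most $\psi(\delta)$.

If $\Lambda<2n^{-2}$, then (8) shows that the two success probabilities differ by at most $24e^4n^{-2}$ for every value of $W$. Coupling the bits coordinatewise gives (10).

**Step 5: averaging.** Under $P_b$ the success probability is $u(b,\sqrt bY)$. Replacing $\sqrt bY$ by $\sqrt aY+rW$ turns $P_b$ into the mixture $E\,Q_{b,\sqrt aY}$. For $a\in I$ and $|b-a|\le r^2$, this changes the law by at most
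$$\beta_n=\sup_{a\in I,\ |b-a|\le r^2}\mathrm{TV}(\sqrt bY,\ \sqrt aY+rW).$$
The number $\beta_n$ does not involve $q$. It tends to zero because $Y$ has a density and $r\to0$. Make this replacement in both $P_a$ and $P_{a+h}$, and then use (7), (10) and convexity of $\mathrm{TV}$. For large $n$, all $q$ and all $|h|\le\delta r^2$,
$$\frac1{|I|}\int_I\mathrm{TV}(P_a,P_{a+h})\,da\le3\epsilon+2\beta_n+24e^4/n.$$
Apply Lemma 1 with $N=\lceil1/\epsilon\rceil$ and $d=\delta r^2/(3N)$. This gives (3) with $c=\delta c_0/(3N)$ and $4\epsilon$ on the right. As $\epsilon$ was arbitrary, part (i) follows.

*Part (ii).* For standard normal $Z$ and $s>0$, let
$$h_s(\theta)=E\,\mathrm{sgn}\sin(\theta+\sqrt sZ)=\frac4\pi\sum_{k=1,3,5,\ldots}e^{-k^2s/2}\,\frac{\sin k\theta}k.$$
We first show that
$$|\sin\theta|\le e^{s/2}|h_s(\theta)|\le2. \tag{11}$$
The upper bound follows from $|h_s|\le1$ when $s\le1$, and from the series when $s>1$. For the lower bound, the function $\mathrm{sgn}\sin\theta-\sin\theta$ is odd, $2\pi$-periodic and nonnegative on $[0,\pi]$. Its Gaussian smoothing $h_s(\theta)-e^{-s/2}\sin\theta$ therefore solves the heat equation on $[0,\pi]$ with zero boundary values and nonnegative initial data. It is thus nonnegative there, and oddness and periodicity give (11).

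Under $q_n^\circ$ we have $2U_a-1=h_{(1-a)L}(\sqrt{aL}\,Y)$. Put
$$D=n^{(1-a)/2}(2\bar A-1)=D_0+\xi,\qquad D_0=E(D\mid Y).$$
By (11) and the binomial variance bound,
$$|\sin(\sqrt{aL}\,Y)|\le|D_0|\le2,\qquad E\xi^2\le e^{-aL},\qquad ED^2\le5.$$
Also $\hat a_n=\max\{0,\ a+L^{-1}\log D^2\}$. Hence
$$P_a(\hat a_n-a>z/L)\le P(D^2>e^z)\le5e^{-z}.$$

The event $\{a-\hat a_n>z/L\}$ is empty unless $aL>z\ge1$. In that case it implies $|D|<e^{-z/2}$, so its probability is at most
$$P\big(|\sin(\sqrt{aL}\,Y)|\le2e^{-z/3}\big)+P\big(|\xi|>e^{-z/3}\big)\le\kappa(2e^{-z/3})+e^{-z/3}.$$
This proves (4).

Suppose $\gamma$ has total variation $V$. For $\lambda\ge1$, comparing a Riemann sum with its integral shows that the density of $\lambda Y$ modulo $\pi$ satisfies
$$\lambda^{-1}\sum_{k\in\mathbb Z}\gamma\big((\theta+k\pi)/\lambda\big)\le\pi^{-1}+V.$$
The set $\{\theta\in[0,\pi):\sin\theta\le\delta\}$ has length at most $\pi\delta$, so $\kappa(\delta)\le(1+\pi V)\delta$. A general $\gamma$ is an $L^1$ limit of densities of bounded variation, which gives $\kappa(\delta)\to0$.

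Finally, the moment statement follows from (3) with $\epsilon=1/2$ and from integrating (4). ∎

### 4.3 Proof of Proposition 1

Let $\bar\Phi$ be the standard normal survival function. For a threshold $\tau$ we have $U_a=\bar\Phi(V_a)$, where $V_a=(\tau-\sqrt aY)/\sigma_a$. Take $a\in I$ and $|b-a|\le c'/\sqrt L$.

Suppose $|\tau|\le4\sqrt L$. For large $n$ the locations of $V_a$ and $V_b$ differ by at most $C_Ic'$, where $C_I$ depends only on $I$, and the ratio of their scales tends to one uniformly. Thus $\mathrm{TV}(P_a,P_b)\le\mathrm{TV}(V_a,V_b)\le\epsilon$ for small $c'$ and large $n$.

Suppose instead $|\tau|>4\sqrt L$. Whatever the correlation,
$$P\big(\max_i|X_i|\ge4\sqrt L\big)\le P(|Y|\ge2\sqrt L)+2ne^{-2L}\to0.$$
Outside this event the data equal a fixed vector, so $\mathrm{TV}(P_a,P_b)\to0$ uniformly. Lemma 1 with $N=\lceil1/\epsilon\rceil$ and $d=c'/(3N\sqrt L)$ gives the lower bound.

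For the upper bound, let $I=[a_1,a_2]$ and $\tau_n=\sqrt{(1-a_2)L}$. Uniformly over $a\in I$, we have $V_a\to\infty$ in probability and $V_a\le\sqrt L+O_p(1)$. Thus $nU_a\ge n^{1/2-o_p(1)}$, and Chebyshev's inequality given $Y$ yields $\bar A/U_a\to1$ in probability. The derivative of $\log\bar\Phi$ is bounded away from zero on $[0,\infty)$, so
$$\bar\Phi^{-1}(\bar A)=V_a+o_p(1)=\tau_n/\sigma_a+O_p(1).$$
Take $T_n=1-\tau_n^2/[\bar\Phi^{-1}(\bar A)]^2$ if $0<\bar A<1/2$, and $T_n=0$ otherwise. Its error is $O_p(1/\tau_n)$. ∎

### 4.4 Proof of Theorem 3

*Part (i).* Suppose $\sqrt n(T_n-a)=O_p(1)$ under every $a\in I$. Theorem 1(ii), applied with $R(t)=t/(1+t)$, shows that $q_n\rightharpoonup\alpha$ along a subsequence, for some constant $\alpha\in[0,1]$. We work along this subsequence and write $u_n$ for the function built from $q_n$. We claim that, for fixed $a\in I$ and $h\in\mathbb R$,
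$$\mathrm{TV}(P_a,P_{b_n})\to0,\qquad b_n=a+h/\sqrt n. \tag{12}$$

Fix $x$ and let $f_b$ be the density of $x+\sigma_bY_1$. Under D, the function $\sqrt p$ is locally absolutely continuous and $z(\sqrt p)'(z)\in L^2$. Hence $b\mapsto\sqrt{f_b}$ is differentiable in $L^2$, and
$$\sqrt n\big(\sqrt{f_{b_n}}-\sqrt{f_a}\big)\to g\quad\text{in }L^2$$
for some $g$. It follows that $\sqrt n(f_{b_n}-f_a)$ converges in $L^1$ to $2g\sqrt{f_a}$, which has integral zero. Since $q_n\rightharpoonup\alpha$,
$$u_n(a,x)\to\alpha,\qquad\sqrt n\,[u_n(b_n,x)-u_n(a,x)]\to0.$$
If $\alpha>0$, this implies
$$n\Big(\sqrt{u_n(b_n,x)}-\sqrt{u_n(a,x)}\Big)^2\to0. \tag{13}$$
If $\alpha=0$, the triangle inequality in $L^2(q_n\,dz)$ bounds the left side of (13) by $n\int q_n(\sqrt{f_{b_n}}-\sqrt{f_a})^2$. This tends to $\alpha\int g^2=0$, so (13) holds again.

The same argument applies to $1-q_n$. Thus the two Bernoulli laws have squared Hellinger distance $o(1/n)$, and the total variation distance between their $n$-fold products tends to zero. Integrate over $x=\sqrt aY$ by dominated convergence and use $\mathrm{TV}(\sqrt aY,\sqrt{b_n}Y)\to0$. This proves (12).

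Apply Lemma 1 with $d=C/\sqrt n$, and let first $n$ and then $N$ tend to infinity. By (12) and dominated convergence,
$$\int_IP_a(\sqrt n|T_n-a|\le C)\,da\to0$$
for every $C$. By Fatou's lemma, almost every $a\in I$ satisfies $\liminf_nP_a(\sqrt n|T_n-a|\le C)=0$ for all positive integers $C$. This contradicts our assumption.

*Part (ii).* For a constant $K_\nu$, the density of $x+\sigma Y_1$ at $z$ is
$$K_\nu\,\sigma^\nu\big[(\nu-2)\sigma^2+(z-x)^2\big]^{-(\nu+1)/2}.$$
Fix an integer $m\ge2$. Distinct powers are linearly independent on $[1,2]$. So there is a Borel function $Q$, vanishing outside $[1,2]$ and with $|Q|\le1$, such that
$$B:=K_\nu\int_1^2Q(w)w^{-\nu-1}dw>0,\qquad\int_1^2Q(w)w^{-\nu-1-j}dw=0\quad(1\le j<m).$$
Take $q_n(z)=[1+Q(z/\tau)]/2$ with $\tau=n^{1/(2m+2\nu)}$. Substituting $z=\tau w$ gives
$$2u_n(a,x)-1=K_\nu\sigma_a^\nu\tau^{-\nu}\int_1^2Q(w)w^{-\nu-1}F\Big(\frac1{\tau w}\Big)dw,$$
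where $F(t)=[(1-xt)^2+(\nu-2)\sigma_a^2t^2]^{-(\nu+1)/2}$.

Expand $F$ at $0$, where it equals one. The terms of orders $1,\ldots,m-1$ integrate to zero. Hence $\tau^\nu[2u_n(a,x)-1]/B=\sigma_a^\nu+O(\tau^{-m})$, locally uniformly in $x$. Therefore
$$S_n:=\tau^\nu(2\bar A-1)/B=\sigma_a^\nu+O_p\big(\tau^{-m}+\tau^\nu n^{-1/2}\big)=\sigma_a^\nu+O_p\big(n^{-m/(2m+2\nu)}\big).$$
Take $T_n=1-|S_n|^{2/\nu}$ and choose $m$ large. ∎

## Appendix: Auxiliary lemmas

The first lemma is an averaged form of the usual reduction from estimation to testing (see Tsybakov, 2009, Chapter 2).

**Lemma 1.** *Let $I=[a_1,a_2]$, $d>0$, and let $N$ be a positive integer with $a_2+3Nd<1$. For every rule and every $T$,*
$$\frac1{|I|}\int_IP_a(|T-a|\le d)\,da\le\frac1N+\frac{3Nd}{|I|}+\max_{0\le j<N}\frac1{|I|}\int_I\mathrm{TV}(P_a,P_{a+3jd})\,da.$$

*Proof.* Let $g(a)=P_a(|T-a|\le d)$. The events $\{|T-a-3jd|\le d\}$, $0\le j<N$, are disjoint, so
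$$\sum_jg(a+3jd)\le1+\sum_j\mathrm{TV}(P_a,P_{a+3jd}).$$
Integrate over $I$ and use $\int_Ig(a+3jd)\,da\ge\int_Ig-3Nd$. ∎

The second lemma is an elementary case of results of Davydov (1995) and of Aleksandrova, Bogachev and Pilipenko (1999).

**Lemma 2.** *Let $f_k,f\in C^1(\mathbb R)$, with $f_k\to f$ and $f_k'\to f'$ locally uniformly. Let $\mu$ be a finite absolutely continuous measure with $\mu\{f'=0\}=0$. Then $\mu\circ f_k^{-1}\to\mu\circ f^{-1}$ in total variation.*

*Proof.* Taking images is linear and does not increase the variation norm. The density of $\mu$ is an $L^1$ limit of linear combinations of indicators of compact intervals contained in the open set $\{f'\ne0\}$. So we may take $\mu$ to be Lebesgue measure on one such interval $K$.

For large $k$, the derivative $f_k'$ does not vanish on $K$. The image densities $\mathbf 1_{f_k(K)}/|f_k'\circ(f_k|_K)^{-1}|$ then converge a.e. to the corresponding density for $f$. All have integral $|K|$, so Scheffé's lemma applies. ∎

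The last lemma is an estimate of Cartan type. Its use of the Hilbert transform follows classical work on logarithmic derivatives (compare Macintyre and Fuchs, 1940). The idea that an analytic function has bounded growth on most small cells appears in Donnelly and Fefferman (1988). We use the weak-type inequality (Loomis, 1946): for a finite positive measure $\mu$ on $\mathbb R$ and every $\lambda>0$,
$$\Big|\Big\{a\in\mathbb R:\Big|\mathrm{p.v.}\!\int\frac{d\mu(t)}{a-t}\Big|>\lambda\Big\}\Big|\le\frac{C\mu(\mathbb R)}\lambda, \tag{14}$$
where $C$ is an absolute constant.

**Lemma 3.** *Let $I=[a_1,a_2]\subset(0,1)$, $\rho=(1-a_2)/4$, $r_j=a_2+j\rho$, $M>0$ and $\eta\in(0,1)$. There is $c_0=c_0(I,M,\eta)\in(0,\rho]$ with the following property. Let $n\ge3$. Let $f$ be holomorphic near the disc $|z|\le r_3$, real on its real diameter, and bounded by $M$ on the disc. Then, for all $a\in I$ outside a set of measure at most $\eta$,*
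$$\max_{s\in\mathbb C,\ |s|\le c_0/\log n}|f(a+s)|\le2|f(a)|+3n^{-2}.$$

*Proof.* Constants $C$ depend only on $I$ and $M$. One of $f$ and $f+n^{-2}$, call it $g$, satisfies $|g(0)|\ge n^{-2}/2$. It suffices to prove $|g(a+s)|\le2|g(a)|$ for the stated $a$ and $s$. Put
$$\ell=\log\frac{M+1}{|g(0)|}\le C\log n.$$

Let $z_1,\ldots,z_N$ be the zeros of $g$ in $|z|<r_2$, with multiplicity. Jensen's formula gives $N\log(r_3/r_2)\le\ell$, so $N\le C\log n$. Factor
$$g(z)=h(z)\prod_{j=1}^N\frac{r_2(z-z_j)}{r_2^2-\bar z_jz}.$$
In $|z|<r_2$ the function $h$ has no zero, and $|h|\le M+1$ by the maximum principle. Also $|h(0)|\ge|g(0)|$. So $\log((M+1)/|h|)$ is a nonnegative harmonic function whose value at $0$ is at most $\ell$. Harnack's gradient estimate gives $|h'/h|\le C\ell$ on $|z|\le r_1$. On that disc each denominator has logarithmic derivative of modulus at most $1/\rho$. Hence
$$g(z)=g_0(z)\prod_j(z-z_j),\qquad|g_0'/g_0|\le C\log n\quad\text{on }|z|\le r_1.$$

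For complex $\zeta$ we have $\log|1+\zeta|\le\mathrm{Re}\,\zeta+|\zeta|^2/2$. Thus, for $a\in I$ with $g(a)\ne0$ and $|s|\le\rho$,
$$\log\Big|\frac{g(a+s)}{g(a)}\Big|\le C|s|\log n+|s|\,|S_1(a)|+\tfrac12|s|^2S_2(a), \tag{15}$$
where $S_1(a)=\sum_j(a-z_j)^{-1}$ and $S_2(a)=\sum_j|a-z_j|^{-2}$. Both sums vanish if $N=0$, so assume $N\ge1$.

Write $z_j=x_j+iy_j$. The zeros are symmetric under conjugation, so
$$S_1(a)=\sum_j\frac{a-x_j}{(a-x_j)^2+y_j^2}=\mathrm{p.v.}\!\int\frac{d\mu(t)}{a-t}.$$
Here $\mu$ is the sum of the $N$ Cauchy laws with centers $x_j$ and scales $|y_j|$, a zero scale meaning a point mass. By (14), $|S_1|\le CN/\eta$ outside a set of measure $\eta/3$.

Next remove the intervals of radius $\eta/(6N)$ about the points $x_j$, whose total length is at most $\eta/3$. The integral of $S_2$ over what remains is at most $12N^2/\eta$. By Markov's inequality, $S_2\le36N^2/\eta^2$ outside a further set of measure $\eta/3$.

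For the remaining $a$ and all $|s|\le c_0/\log n$, the right side of (15) is at most $C(c_0/\eta+c_0^2/\eta^2)$. This is below $\log2$ once $c_0$ is small enough. ∎
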